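# Lower Bounds for Alternating Spectral and Entrywise Methods in Sparse and Low-Rank Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Splitting methods for sparse and low-rank problems alternate singular value decompositions with operations on individual entries. We prove lower bounds for all methods that alternate orthogonally equivariant matrix maps with entrywise maps that use the same rule at every position. The maps may be nonlinear, and may be chosen with full knowledge of the data. In this model we study the proximal mapping, with threshold $\xi$, of the nuclear norm on nonnegative $n\times n$ matrices. For $n\ge16(k+1)$, the best worst-case error after $k$ spectral rounds has exact order $\xi\sqrt n/(k+1)$. We also show that the ergodic $O(1/k)$ bound of the alternating proximal gradient method is optimal in this model, up to a constant, on robust principal component analysis. For the usual weight $1/\sqrt n$ this holds while $k+2\le\sqrt n/8$.

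**Key words.** Alternating Proximal Gradient Method, Lower Complexity Bound, Nuclear Norm, Robust PCA, Weisfeiler–Leman Refinement

**AMS subject classifications.** 65K05, 90C25, 90C60, 68Q17

## 1. Introduction

This paper concerns two convex problems over real $n\times n$ matrices. The first is robust principal component analysis (RPCA) [4, 5],

$$\min_{L,S}\ F(L,S):=\|L\|_*+\rho\|S\|_1\quad\text{s.t.}\quad L+S=M,\tag{1.1}$$

where $\|\cdot\|_*$ is the nuclear norm and $\|\cdot\|_1$ is the entrywise $\ell_1$ norm. The second is the evaluation of

$$\mathcal P_\xi(Z):=\operatorname*{argmin}_{L\ge0}\ \xi\|L\|_*+\tfrac12\|L-Z\|_F^2,\qquad \xi>0,\tag{1.2}$$

where $L\ge0$ is meant entrywise. We write $\|\cdot\|_2$ for the spectral norm, $J$ for the all-ones matrix, and $\mathrm{Prox}(h,\xi,Z)$ for the minimizer of $\xi h+\frac12\|\cdot-Z\|_F^2$.

Ma [13] proposed the alternating proximal gradient method (APGM) for problems whose terms have easy proximal mappings, and proved that it converges. On (1.1), with penalty parameter $\mu$ and step sizes $\tau_1,\tau_2$, the method reads

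$$\begin{cases}L^{i+1}=\mathrm{Prox}\big(\|\cdot\|_*,\ \mu\tau_1,\ L^i-\tau_1(L^i+S^i-M-\mu\Lambda^i)\big)\\ S^{i+1}=\mathrm{Prox}\big(\rho\|\cdot\|_1,\ \mu\tau_2,\ S^i-\tau_2(L^{i+1}+S^i-M-\mu\Lambda^i)\big)\\ \Lambda^{i+1}=\Lambda^i-(L^{i+1}+S^{i+1}-M)/\mu.\end{cases}\tag{1.3}$$

An iteration costs one singular value decomposition (SVD) and some entrywise work. Example 2 of [13] adds the constraint $L\ge0$. It remarks, without proof, that (1.2) is not easy to compute, and for that reason introduces another block of variables.

This raises two questions. How many SVDs does (1.2) require? And could a better use of each SVD improve on APGM for (1.1)?

The known oracle lower bounds [14, 15, 17] do not answer them. Those bounds choose the functions or the linear operator adversarially, whereas here only the data matrix is free. Their mechanism is also not directly available. They rely on each step reaching only a few new coordinates, but one thresholding of singular values can turn a banded matrix into a dense one.

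**Our contributions.** We work in a model, defined in Section 2, in which one round may apply any number of orthogonally equivariant maps to all matrices computed so far. Entrywise maps are free, provided that they use the same rule at every position. In this model we prove the following.

i) For $n\ge16(k+1)$ there is a matrix $Z$ on which every $k$-round method misses $\mathcal P_\xi(Z)$ by at least $\xi\sqrt n/(48(k+1))$. A known method attains $2\xi\sqrt n/(k+1)$. This determines the order of the number of rounds needed for a given accuracy (Theorem 3.3 and Corollary 3.4).

ii) For $\rho\le1/10$ and $k+2\le\rho n/8$, the ergodic bound of APGM on (1.1) is optimal up to a constant. Moreover, no $k$-round method can guarantee to reduce the distance to the optimal sparse components below one third of its initial bound (Theorem 4.1).

iii) The lower bound in i) also holds for projection onto the doubly nonnegative cone. It holds as well for the proximal mapping of the nuclear norm plus an $\ell_1$ term whose weight is at least half as large.

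**Organization.** Section 2 defines the model and records the upper bounds. Section 3 constructs the hard matrices, proves the lower bound for (1.2), and compares the argument with earlier work. Section 4 treats RPCA and the two further mappings. Section 5 concludes.

## 2. Spectral and entrywise methods

### 2.1. The model

Let $\Phi$ map $t$-tuples of $n\times n$ matrices to $n\times n$ matrices. We call $\Phi$ *entrywise* if there is a function $\varphi:\mathbb R^t\to\mathbb R$ such that

$$\Phi(X_1,\dots,X_t)_{ij}=\varphi\big((X_1)_{ij},\dots,(X_t)_{ij}\big)\quad\text{for all }i,j.$$

We call $\Phi$ *spectral* if

$$\Phi(UX_1U^\top,\dots,UX_tU^\top)=U\,\Phi(X_1,\dots,X_t)\,U^\top\quad\text{for all orthogonal }U.$$

No continuity is assumed. For a set $\mathcal X$ of matrices, let $\mathrm{Ent}(\mathcal X)$ and $\mathrm{Spec}(\mathcal X)$ be the sets of all values of entrywise and spectral maps, respectively, on finite tuples from $\mathcal X$. The matrices *reachable from $Z$ in $k$ rounds* are given by

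$$\mathcal K_0(Z):=\mathrm{Ent}(\{Z\}),\qquad \mathcal K_{k+1}(Z):=\mathrm{Ent}\big(\mathrm{Spec}(\mathcal K_k(Z))\big).\tag{2.1}$$

Our lower bounds hold for every element of $\mathcal K_k(Z)$. They therefore apply however the maps are selected.

Linear combinations, $\ell_1$ shrinkage and the positive part $X_+$ are entrywise. Products, transposes, pseudoinverses, singular value thresholding and its directional derivatives are spectral. Thus $k$ iterations of APGM, started from multiples of the data matrix, stay in $\mathcal K_k$. The same is true of the alternating direction method of multipliers (ADMM) and of the linearized augmented Lagrangian method. It remains true with any grouping of variables, momentum, line search or learned shrinkage function.

The model excludes operations that break symmetry, such as random sketches or the selection of one singular vector for a repeated singular value. Some such restriction is needed in (2.1), because every matrix is an entrywise function of a single matrix with distinct entries.

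### 2.2. Upper bounds

The two propositions below follow from known arguments [1, 2, 10, 12]. We include proofs to fix the constants.

**Proposition 2.1.** *For all $Z$, $\xi>0$ and $k\ge0$, some $L\in\mathcal K_k(Z)$ satisfies*

$$\|L-\mathcal P_\xi(Z)\|_F\le\frac{2\xi\sqrt n}{k+1}.$$

*It can be computed with $k$ SVDs. Moreover, $\mathcal P_\xi(Z)\in\mathcal K_{2n}(Z)$.*

*Proof.* A matrix $L^*$ equals $\mathcal P_\xi(Z)$ whenever there are $Y,W$ with

$$Z=L^*+Y-W,\qquad Y\in\xi\,\partial\|L^*\|_*,\qquad L^*,W\ge0,\qquad\langle L^*,W\rangle=0.\tag{2.2}$$

Let $Y^*$ minimize $d(Y):=\frac12\|(Z-Y)_+\|_F^2$ over $\|Y\|_2\le\xi$. The gradient $\nabla d(Y)=-(Z-Y)_+$ is 1-Lipschitz. The optimality condition for $Y^*$ gives (2.2) with $L^*=(Z-Y^*)_+$.

Start the accelerated projected gradient method at $Y^0=0$. It uses one SVD per step and satisfies $d(Y^k)-d(Y^*)\le2\|Y^*\|_F^2/(k+1)^2$ for $k\ge1$ [1, Theorem 4.4]. Smoothness and convexity of $d$, together with optimality of $Y^*$, give

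$$\tfrac12\|\nabla d(Y^k)-\nabla d(Y^*)\|_F^2\le d(Y^k)-d(Y^*).$$

Since $\|Y^*\|_F\le\xi\sqrt n$, the matrix $L=(Z-Y^k)_+$ has the stated error. For $k=0$, use the Lipschitz property of $\nabla d$ directly.

For the last assertion, let $\mathcal C_1$ be the unital algebra generated by $Z$ and $Z^\top$, and let $\mathcal C_{i+1}$ be the algebra generated by $\mathrm{Ent}(\mathcal C_i)$. These algebras increase, are closed under transposition, and satisfy $\mathcal C_i\subset\mathcal K_i(Z)$.

The complexification of such an algebra is a direct sum of full matrix algebras, of orders $n_a$ say. Assign to it the number $\sum_a(2n_a-1)\in[1,2n-1]$. For a unital inclusion, the orders of the larger algebra are $n'_b=\sum_am_{ba}n_a$, where $(m_{ba})$ is a nonnegative integer matrix with no zero row or column. Hence

$$\sum_b(2n_b'-1)\ \ge\ \sum_{a,b}m_{ba}(2n_a-1)\ \ge\ \sum_a(2n_a-1).$$

Equality throughout forces $(m_{ba})$ to be a permutation matrix, and then the two algebras coincide.

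Therefore $\mathcal C_i=\mathcal C_{i+1}$ for some $i<2n$. This algebra is closed under entrywise maps. It is also closed under projection onto the spectral ball, since the projection of $X$ is $X$ times a polynomial in $X^\top X$. So it contains every $(Z-Y^k)_+$, and hence their limit $L^*$. □

For (1.1), let $F^*$ be the optimal value. Let $\mathcal M(D,G)$ be the set of matrices $M$ that have an optimal pair $(L^*,S^*)$ and a Lagrange multiplier $\Lambda^*$ with $\|S^*\|_F\le D$ and $\|\Lambda^*\|_F\le G$. On this set we measure error by the nonnegative quantity

$$\mathrm{err}(L,S):=F(L,S)-F^*+G\|L+S-M\|_F.\tag{2.3}$$

For a feasible pair this is the objective gap.

**Proposition 2.2.** *Let $D,G>0$, $M\in\mathcal M(D,G)$, $\tau_1,\tau_2\in(0,1]$ and $\kappa=1/\tau_1+1/\tau_2-1$. Run (1.3) from $(M,0,0)$ with $\mu=\sqrt\kappa D/G$. For $k\ge1$, the averages $\bar L,\bar S\in\mathcal K_k(M)$ of iterates $1,\dots,k$ satisfy*

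$$\mathrm{err}(\bar L,\bar S)\le\sqrt\kappa\,DG/k.$$

*Proof.* Put $h_1=(1/\tau_1-1)/\mu$ and $h_2=1/(\mu\tau_2)$. As in [13], for $u=(L,S,\Lambda)$ let $\|u\|_H^2=h_1\|L\|_F^2+h_2\|S\|_F^2+\mu\|\Lambda\|_F^2$. Write $\Delta u=u^{i+1}-u^i$. The two proximal steps give

$$\Lambda^{i+1}+\Delta S/\mu-h_1\Delta L\in\partial\|L^{i+1}\|_*,\qquad \Lambda^{i+1}+\Delta S/\mu-h_2\Delta S\in\rho\,\partial\|S^{i+1}\|_1.$$

Also $L^{i+1}+S^{i+1}-M=-\mu\Delta\Lambda$. Hence, for $v=(L^*,S^*,\Lambda)$ with arbitrary $\Lambda$,

$$\begin{aligned}F(L^{i+1},S^{i+1})-F^*-\langle\Lambda,L^{i+1}+S^{i+1}-M\rangle&\le-\langle u^{i+1}-v,\Delta u\rangle_H-\langle\Delta\Lambda,\Delta S\rangle\\&\le\tfrac12\|u^i-v\|_H^2-\tfrac12\|u^{i+1}-v\|_H^2.\end{aligned}$$

The last step uses $|\langle\Delta\Lambda,\Delta S\rangle|\le\frac12\|\Delta u\|_H^2$. Sum over $i$, use convexity, and maximize over $\|\Lambda\|_F\le G$. This gives $\mathrm{err}(\bar L,\bar S)\le(\kappa D^2/\mu+\mu G^2)/(2k)$, which is the stated bound. □

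## 3. The lower bound

The construction has two parts. The first is an increasing sequence of matrix spaces through which a method can advance only one step per round. The second is a data matrix in the first space whose solution has components of equal size along the whole sequence.

### 3.1. A ladder of subspaces

Fix $N\ge2$, and index the coordinates of $\mathbb R^{8N}$ by

$$(s,j,\alpha,\beta)\in\{1,2\}\times\{1,\dots,N\}\times\{\pm1\}^2.$$

The four coordinates with a given $(s,j)$ form a *fiber*. We picture the fibers as the vertices of a ladder. The $4\times4$ block of a matrix between two fibers is called

- a *rung* if the fibers are $(1,j)$ and $(2,j)$;
- a *rail* if they are $(s,j)$ and $(s,j+1)$;
- a *cross block* if they are $(s,j)$ and $(s',j+1)$ with $s\ne s'$.

Define vectors $e^s_j,\ p^s_j,\ r^s_j,\ q^s_j$, supported on the fiber $(s,j)$, whose values at $(\alpha,\beta)$ are

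$$\tfrac12,\qquad\tfrac\alpha2,\qquad\tfrac\beta2,\qquad\tfrac{\alpha\beta}2,$$

respectively. Together they form an orthonormal basis of $\mathbb R^{8N}$. We identify the letters $K=\{e,p,r,q\}$ with the character group of $\{\pm1\}^2$, so $e$ is the identity and $pr=q$.

For $0\le\ell\le N$, partition the basis as follows, omitting vectors with index $N+1$.

- The *large class* contains all $e^s_j$, all vectors in fibers with $j\le\ell$, and $p^1_{\ell+1},p^2_{\ell+1}$.
- For each $j>\ell$ there are three *small classes*: $\{r^1_j,r^2_j\}$, $\{q^1_j,p^1_{j+1}\}$ and $\{q^2_j,p^2_{j+1}\}$.

The spans of the classes decompose $\mathbb R^{8N}$ orthogonally. Let $\mathcal A_\ell$ be the space of matrices that are block diagonal for this decomposition. Then $\mathcal A_\ell\subset\mathcal A_{\ell+1}$.

We use the same notation on $(\mathbb R^{8N}\otimes\mathbb R^m)\oplus\mathbb R^{n_0}$. There each span is tensored with $\mathbb R^m$, and $\mathbb R^{n_0}$ is added to the span of the large class.

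**Lemma 3.1.** *For $\ell<N$ we have $\mathrm{Spec}(\mathcal A_\ell)\subset\mathcal A_\ell$ and $\mathrm{Ent}(\mathcal A_\ell)\subset\mathcal A_{\ell+1}$. Consequently, if $Z\in\mathcal A_\ell$ and $\ell+k+1\le N$, then $\mathcal K_k(Z)\subset\mathcal A_{\ell+k+1}$.*

*Proof.* A matrix belongs to $\mathcal A_\ell$ exactly when it is fixed under conjugation by the reflection in each summand of the decomposition. Spectral maps preserve this property.

For entrywise maps, first let $m=1$ and $n_0=0$. Fix fibers $(s,i)$ and $(s',j)$. By transposition we may assume $i\le j$. Let $\Omega_\ell\subset K\times K$ consist of the pairs $(\chi,\psi)$ for which $\chi^s_i$ and $\psi^{s'}_j$ lie in the same class at level $\ell$.

Regard the block between these fibers as a function on $\{\pm1\}^4$. A matrix lies in $\mathcal A_\ell$ exactly when each block is a linear combination of the characters in the corresponding set $\Omega_\ell$.

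If $\Gamma$ is a subgroup of $K\times K$, its span consists of all functions that are constant on the cosets of its annihilator. This span is closed under entrywise maps. It therefore suffices to find a subgroup with $\Omega_\ell\subset\Gamma\subset\Omega_{\ell+1}$. There are three cases.

(a) Suppose $j\le\ell+1$. Both fibers lie entirely in the large class at level $\ell+1$, so take $\Gamma=K\times K$.

(b) Suppose $i\le\ell+1<j$, and let $(\chi,\psi)\in\Omega_\ell$. If the common class is large, then $\psi=e$. If it is small, then $\psi=p$ and $j=i+1=\ell+2$. Take $\Gamma=K\times\{e,p\}$ when $j=\ell+2$, and $\Gamma=K\times\{e\}$ otherwise. All the vectors involved lie in the large class at level $\ell+1$.

(c) Suppose $i>\ell+1$. Then $\Omega_\ell$ is itself a subgroup. It equals $\{(\chi,\chi):\chi\in K\}$ on a diagonal block, $\{(e,e),(r,r)\}$ on a rung, $\{(e,e),(q,p)\}$ on a rail, and $\{(e,e)\}$ elsewhere.

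For general $m$, apply this argument to each of the $m^2$ slices of order $8N$. A row or column indexed by one of the $n_0$ extra coordinates has its slices in the span of the large class. In each fiber the letters of that class form a subgroup, namely $\{e\}$, $\{e,p\}$ or $K$. So entrywise maps preserve this condition too.

The last assertion follows from (2.1) by induction. □

Write $[u,v]:=uv^\top+vu^\top$, and define the rung matrices

$$E_j=[e^1_j,e^2_j],\qquad P_j=[p^1_j,p^2_j],\qquad R_j=[r^1_j,r^2_j],\qquad Q_j=[q^1_j,q^2_j].$$

They are mutually orthogonal, and each has squared Frobenius norm 2. The partitions give

$$E_j,R_j,P_1\in\mathcal A_0,\qquad Q_1\in\mathcal A_1,\qquad Q_j\perp\mathcal A_\ell\ \text{ for }j>\ell.\tag{3.1}$$

For the position $((\alpha,\beta),(\alpha',\beta'))$ within a block, put $a=\alpha\alpha'$ and $b=\beta\beta'$. On rung $j$,

$$E_j,\ P_j,\ R_j,\ Q_j\quad\text{have entries}\quad\tfrac14,\ \tfrac a4,\ \tfrac b4,\ \tfrac{ab}4.\tag{3.2}$$

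### 3.2. Linking consecutive rungs

For $0<\theta<1$ and $c=\sqrt{1-\theta^2}$, let

$$B:=\sum_{s,j}\big(p^s_jp_j^{s\top}+q^s_jq_j^{s\top}\big)+c\sum_{s,\ j<N}[q^s_j,p^s_{j+1}]+\theta\sum_j(Q_j-P_j).\tag{3.3}$$

For $j<N$, the $j$th *link* is the subspace with ordered basis $(q^1_j,p^1_{j+1},q^2_j,p^2_{j+1})$. The two *ends* are the spans of $\{p^1_1,p^2_1\}$ and $\{q^1_N,q^2_N\}$.

Given $y\in[-1,1]^{N-1}$, define a symmetric matrix $C(y)$ as follows. It vanishes on all $e^s_j$ and $r^s_j$, it is the identity on the ends, and it acts on the $j$th link as

$$\frac12\begin{pmatrix}1-\theta y_j&c&y_j+\theta&-cy_j\\ c&1+\theta y_j&-cy_j&y_j-\theta\\ y_j+\theta&-cy_j&1-\theta y_j&c\\ -cy_j&y_j-\theta&c&1+\theta y_j\end{pmatrix}.\tag{3.4}$$

**Lemma 3.2.** *We have $0\preceq B\preceq2I$, $\|C(y)\|_2\le1$ and $C(y)B=B$. With the conventions $y_0=\theta$ and $y_N=-\theta$, the part of $C(y)$ on rungs and cross blocks is*

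$$\frac12\sum_{j=1}^N\big((y_{j-1}-\theta)P_j+(y_j+\theta)Q_j\big)-\frac c2\sum_{j<N}\sum_{s\ne s'}y_j\,[q^s_j,p^{s'}_{j+1}].\tag{3.5}$$

*The remainder of $C(y)$ lies in $\mathcal A_0$ and is supported on diagonal blocks and rails.*

*Proof.* On the ends, $B$ has eigenvalues $1\pm\theta$. On a link, $B=I+T$, where

$$T=\begin{pmatrix}0&c&\theta&0\\c&0&0&-\theta\\\theta&0&0&c\\0&-\theta&c&0\end{pmatrix}.\qquad\text{Let also}\quad\Sigma=\begin{pmatrix}0&I_2\\I_2&0\end{pmatrix}.$$

These symmetric matrices satisfy $T^2=\Sigma^2=I$ and $T\Sigma=\Sigma T$. The matrix (3.4) equals $\frac12(I+T)+\frac{y_j}2\Sigma(I-T)$. It is therefore the identity on the range of $I+T$, and it equals $y_j\Sigma$ on the orthogonal complement. This proves the first three claims. The others are read off from (3.4). □

Thus every $C(y)$ is a subgradient of the nuclear norm at $B$. The freedom in $y$ comes from the rank deficiency of $B$ on each link. We use it to cancel the terms $Q_j-P_j$ in the data while keeping them in the solution.

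### 3.3. The nonnegative proximal mapping

We can now answer the first question of the introduction.

**Theorem 3.3.** *Let $k\ge0$, $n\ge16(k+1)$ and $\xi>0$. There is a symmetric $n\times n$ matrix $Z$ with $\|Z\|_2\le10\xi$ such that*

$$\|L-\mathcal P_\xi(Z)\|_F\ \ge\ \frac{\xi\sqrt n}{48(k+1)}\qquad\text{for every }L\in\mathcal K_k(Z).$$

*Proof.* We first work in dimension $8N$ with $\xi=1$. Put

$$N=2(k+1),\qquad\theta=\frac1{6N},\qquad y_j=\theta\big(6(N-j)-1\big),\qquad w_j=\frac{y_j+3\theta}2\qquad(1\le j\le N).$$

Then $y_N=-\theta$, $|y_j|<1$ and $0<w_j<\frac12$. Define

$$\begin{aligned}L^*&=B+\sum_{s,j}\big(3e^s_je_j^{s\top}+r^s_jr_j^{s\top}\big)+\sum_{s,\ j<N}[e^s_j,e^s_{j+1}]+\sum_j(E_j-R_j),\\ Y&=C(y)+\sum_{s,j}\big(e^s_je_j^{s\top}+r^s_jr_j^{s\top}\big),\\ W&=\sum_j\big(E_j+R_j+w_j(P_j+Q_j)\big)+\sum_{j<N}\sum_{s\ne s'}\Big([e^s_j,e^{s'}_{j+1}]-\frac{cy_j}2[q^s_j,p^{s'}_{j+1}]\Big),\end{aligned}$$

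and let $Z_0=L^*+Y-W$.

*Optimality.* By (3.2) and (3.3), the entries of $L^*$ and $W$ are as follows. All other blocks vanish.

| Block | $4L^*$ | $4W$ |
|---|---|---|
| diagonal | $2+(1+a)(1+b)$ | $0$ |
| rail | $1\pm c$ | $0$ |
| rung $j$ | $(1-b)(1-\theta a)$ | $(1+b)(1+w_ja)$ |
| cross block between $j$ and $j+1$ | $0$ | $1\pm cy_j/2$ |

Hence $L^*$ and $W$ are nonnegative and have disjoint supports.

On the span of the $e^s_j$, the matrix $L^*$ is $3I$ plus the adjacency matrix of the ladder, whose degrees are at most 3. On the span of each pair $r^1_j,r^2_j$ it has eigenvalues $0$ and $2$. Together with Lemma 3.2, this gives

$$0\preceq L^*\preceq6I,\qquad\|Y\|_2\le1,\qquad YL^*=L^*.$$

Therefore $\langle Y,L^*\rangle=\operatorname{Tr}L^*=\|L^*\|_*$, so $Y\in\partial\|L^*\|_*$. By (2.2), $\mathcal P_1(Z_0)=L^*$. The symmetric nonnegative matrix $W$ has row sums at most 3, so $\|Z_0\|_2\le6+1+3=10$.

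*The data lie in $\mathcal A_0$.* By (3.5), the terms $[q^s_j,p^{s'}_{j+1}]$ with $s\ne s'$ cancel between $Y$ and $W$. The coefficient of $Q_j$ in $Z_0$ is

$$\theta+\tfrac12(y_j+\theta)-w_j=0.$$

For $j\ge2$, the coefficient of $P_j$ is

$$-\theta+\tfrac12(y_{j-1}-\theta)-w_j=\tfrac12(y_{j-1}-y_j-6\theta)=0.$$

All remaining terms belong to $\mathcal A_0$.

*The error.* Let $m=\lfloor n/(8N)\rfloor\ge n/(16N)$, and set $Z=\xi(Z_0\otimes I_m)\oplus0$, padded to order $n$. Conditions (2.2) are preserved by this operation. Hence $\mathcal P_\xi(Z)=\xi(L^*\otimes I_m)\oplus0$.

Since $Z\in\mathcal A_0$, Lemma 3.1 gives $\mathcal K_k(Z)\subset\mathcal A_{k+1}$. By (3.1), this space is orthogonal to the $N/2$ matrices $(Q_j\otimes I_m)\oplus0$ with $k+2\le j\le N$. Each of them has squared norm $2m$ and occurs in $\mathcal P_\xi(Z)$ with coefficient $\xi\theta$. So every $L\in\mathcal A_{k+1}$ satisfies

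$$\|L-\mathcal P_\xi(Z)\|_F^2\ \ge\ Nm\,\xi^2\theta^2\ \ge\ \frac{n\xi^2\theta^2}{16}=\Big(\frac{\xi\sqrt n}{48(k+1)}\Big)^2.\tag{3.6}$$

This proves the theorem. □

**Corollary 3.4.** *Given $n$ and $\xi,\varepsilon>0$, let $k^*$ be the least $k$ such that, for every $n\times n$ matrix $Z$, the set $\mathcal K_k(Z)$ contains a matrix within Frobenius distance $\varepsilon$ of $\mathcal P_\xi(Z)$. Then*

$$\frac1{48}\min\Big\{n,\frac{\xi\sqrt n}\varepsilon\Big\}-1\ \le\ k^*\ \le\ 2\min\Big\{n,\frac{\xi\sqrt n}\varepsilon\Big\}.$$

*Proof.* The upper bound follows from Proposition 2.1. For the lower bound, either $k^*+1>n/16$, or Theorem 3.3 applies with $k=k^*$. □

### 3.4. Relation to existing works

The ladder comes from graph isomorphism testing. The four-point fibers are a form of the parity gadgets of Cai, Fürer and Immerman [3]. Fürer [9] placed such gadgets on a grid to show that Weisfeiler–Leman refinement can require linearly many iterations. Lichter, Ponomarenko and Schweitzer [12] proved linear upper and lower bounds for walk refinement, which closes under matrix products in every iteration. Lemma 3.1 adapts their lower-bound mechanism, and the last part of Proposition 2.1 follows their upper-bound argument. That solutions lie in subspaces closed under suitable operations is also the basis of symmetry reduction for semidefinite programs; see [16].

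Those results concern whether certain entries can be distinguished at all. They do not bound the error in an optimization problem, because the inaccessible part of a solution could be zero or exponentially small. The new step is Lemma 3.2 and its use in Theorems 3.3 and 4.1. It keeps the inaccessible coefficients constant along the ladder, at the size needed to match the upper bounds.

Revealing one link of a chain per iteration is the classical idea behind first-order lower bounds [14]. Woodworth and Srebro [17] obtained such bounds for proximal oracles, and Ouyang and Xu [15] did so for linearly constrained problems. In our bounds the functions and constraints are fixed, and the method has access to every spectral and entrywise map.

Slow examples are also known for particular algorithms. Davis and Yin [8] give them for Douglas–Rachford splitting, and Chen et al. [6] for the ergodic KKT residual of ADMM. Jiang [11] gives one for the primal-dual hybrid gradient method on a semidefinite program. Such examples leave open whether another method does better on the same instance.

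## 4. Applications

**Application 1. Optimality of APGM for RPCA.** The same ladder answers the second question of the introduction.

**Theorem 4.1.** *Let $\rho\in(0,\frac1{10}]\cup[\frac25,\frac12]$, $D,G>0$ and $k\ge0$, and assume*

$$16(k+2)\le G^2\le2\rho n.$$

*There is an $M\in\mathcal M(D,G)$, having an optimal pair with $L^*\ge0$, such that all $L,S\in\mathcal K_k(M)$ satisfy*

$$\mathrm{err}(L,S)\ \ge\ \frac{DG}{46(k+2)}.$$

*Moreover, $\|S-\hat S\|_F\ge D/3$ for every $S\in\mathcal K_k(M)$ and every optimal pair $(\hat L,\hat S)$.*

*Proof.* Choose an integer $\nu\ge1$ with $\rho':=\nu\rho\in[\frac25,\frac12]$. We first construct an instance of order $8N$ with weight $\rho'$. Put

$$N=2(k+2),\qquad\theta=\frac1{4N},\qquad y_i=\theta\big(2(N-i)-1\big)\quad(1\le i\le N),$$

so that $y_N=-\theta$. Let

$$L^*=B+J,\qquad S^*=\theta\sum_{i=2}^N(E_i-R_i+P_i-Q_i),\qquad M_0=L^*+S^*.$$

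The matrix $L^*$ is positive semidefinite. It is also nonnegative, since the entries of $B$ are at least $-\frac12$. On rungs $2,\dots,N$ the entries of $S^*$ are $\theta(1-b)(1+a)/4\ge0$, and all its other entries vanish. We have $\|S^*\|_F^2\le8N\theta^2$. By (3.1) and (3.3), $M_0\in\mathcal A_1$.

*Dual matrices.* For $1\le j\le N$, obtain $y^{(j)}\in[0,1]^{N-1}$ from $(y_1,\dots,y_{N-1})$ by adding $\frac12$ to each coordinate with index $i<j$. Define

$$\Lambda_j=C(y^{(j)})+\sum_{i=1}^NE_i+(1-4\rho')\sum_{i=2}^NR_i,$$

and set $\Lambda_1'=\Lambda_1$ and $\Lambda_j'=\Lambda_j+\frac14Q_j$ for $j\ge2$.

The three terms of $\Lambda_j$ act on mutually orthogonal subspaces, and $\sum_iE_i$ fixes the all-ones vector. So Lemma 3.2 gives $\Lambda_jL^*=L^*$ and

$$\|\Lambda_j\|_2\le1,\qquad\langle\Lambda_j,L^*\rangle=\|L^*\|_*.\tag{4.1}$$

We claim that

$$\text{all entries of }\Lambda_j'\text{ lie in }[-\rho',\rho'],\qquad\langle\Lambda_j',S^*\rangle=\rho'\|S^*\|_1.\tag{4.2}$$

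We check each type of block.

- On diagonal blocks, (3.4) and the definition on the ends bound the absolute values by $(3+\theta)/8<\frac25$.
- On rails and cross blocks, they are at most $\frac18$.
- On rung 1, $\Lambda_j'$ equals $E_1+z_1Q_1$ with $0\le z_1\le\frac12$. Its entries lie in $[0,\frac38]$.
- On rung $i\ge2$, we use (3.5) and the identity $y_{i-1}-\theta=y_i+\theta$. They show that $P_i$ and $Q_i$ have a common coefficient $z_i\in[0,\frac12]$ in $\Lambda_j'$. For $i=j$, the added term $\frac14Q_j$ is what makes the two coefficients equal. By (3.2), the entries with $b=-1$ equal $\rho'$. Those with $b=1$ equal $(2-4\rho'\pm2z_i)/4$, and have absolute value at most $\frac7{20}$.

Since $S^*$ is nonnegative and is supported where $i\ge2$ and $b=-1$, claim (4.2) follows.

For $j=1$, (4.1) and (4.2) say that $(L^*,S^*)$ is optimal with multiplier $\Lambda_1$. For $j\ge2$ we have $\langle Q_j,S^*\rangle=-2\theta$, and hence

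$$\langle\Lambda_j,M_0\rangle=\|L^*\|_*+\rho'\|S^*\|_1+\theta/2.\tag{4.3}$$

*Passing to order $n$.* Let $m=\lfloor G^2/(8N)\rfloor\ge1$, so that $G^2/2\le8Nm\le G^2$. Let $\Pi=I_m\otimes(J_\nu/\nu)$, where $J_\nu$ is the all-ones matrix of order $\nu$. This is an orthogonal projection of rank $m$ with entries in $\{0,1/\nu\}$.

Since $8Nm\nu\le2\rho n\nu\le n$, we may define $\widetilde X=(X\otimes\Pi)\oplus0$ of order $n$. Set

$$M=\lambda\widetilde M_0,\qquad\lambda=\frac D{\theta\sqrt{8Nm}}.$$

The map $X\mapsto\widetilde X$ multiplies inner products by $m$. It preserves (4.1), and it preserves (4.2) with $\rho$ in place of $\rho'$. So $(\lambda\widetilde L^*,\lambda\widetilde S^*)$ is optimal for $M$, with multiplier $\widetilde\Lambda_1$. Also $\|\lambda\widetilde S^*\|_F\le D$, and $\|\widetilde\Lambda_j\|_F\le\sqrt{8Nm}\le G$ for every $j$. Thus $M\in\mathcal M(D,G)$.

For arbitrary $L,S$ we have $F(L,S)\ge\langle\widetilde\Lambda_j,L\rangle+\langle\widetilde\Lambda_j',S\rangle$. Combining this with (4.3) gives

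$$\mathrm{err}(L,S)\ \ge\ \frac{\lambda m\theta}2+\frac14\langle\widetilde Q_j,S\rangle\qquad(2\le j\le N).\tag{4.4}$$

*The two bounds.* Let $S\in\mathcal K_k(M)$. Since $M\in\mathcal A_1$, Lemma 3.1 gives $S\in\mathcal A_{k+2}$. Hence $\langle\widetilde Q_j,S\rangle=0$ for the $N/2$ indices $j>k+2$. For any such $j$, (4.4) yields

$$\mathrm{err}(L,S)\ge\frac{\lambda m\theta}2=\frac{D\sqrt{8Nm}}{16N}\ge\frac{DG}{32\sqrt2\,(k+2)}\ge\frac{DG}{46(k+2)}.$$

If $(\hat L,\hat S)$ is optimal, its error is zero. Then (4.4) gives $\langle\widetilde Q_j,\hat S\rangle\le-2\lambda m\theta$ for all $j\ge2$. The matrices $\widetilde Q_j$ are mutually orthogonal with squared norm $2m$. Therefore

$$\|S-\hat S\|_F^2\ \ge\ \frac N2\cdot\frac{(2\lambda m\theta)^2}{2m}=\frac{D^2}8>\frac{D^2}9.$$

This proves the theorem. □

For $k\ge1$ in the range of the theorem, the lower bound and Proposition 2.2 differ by a factor of at most $138\sqrt\kappa$. The weight $\rho=1/\sqrt n$ used in [4, 13] is covered whenever $16(k+2)\le G^2\le2\sqrt n$.

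For $\rho=\frac12$ we may take $G=\sqrt n$, which bounds every multiplier. Replacing $\bar L$ by $M-\bar S$ then does not increase (2.3), because the nuclear norm is $\sqrt n$-Lipschitz. So among feasible reachable pairs, the best worst-case objective gap has exact order $D\sqrt n/k$ for $1\le k\le n/16-2$.

Since $L^*\ge0$, adding the constraint $L\ge0$ does not change the optimal value. Both lower bounds therefore also hold for the nonnegative model (2.19) of [13] with noise level zero.

**Application 2. The doubly nonnegative cone.** This cone consists of the positive semidefinite matrices with nonnegative entries; see [7] for the projection problem. Take the order-$n$ matrices from the proof of Theorem 3.3, scaled by $\xi$ so that (2.2) holds. Then

$$Z-\xi I=L^*-(\xi I-Y)-W.$$

Here $L^*$ is doubly nonnegative. The matrices $\xi I-Y\succeq0$ and $W\ge0$ are both orthogonal to $L^*$. Hence $L^*$ is the projection of $Z-\xi I$ onto the cone. Since $Z-\xi I\in\mathcal A_0$, the bound (3.6) applies to every matrix reachable from it in $k$ rounds.

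**Application 3. Nuclear norm plus $\ell_1$ norm.** Keep the same matrices, and let $\rho\ge\xi/2$. The entries of $W$ lie in $[0,3\xi/4]$ and vanish on the support of $L^*$. So $\rho J-W\in\rho\,\partial\|L^*\|_1$, and

$$L^*=\mathrm{Prox}\big(\xi\|\cdot\|_*+\rho\|\cdot\|_1,\ 1,\ Z+\rho J\big).$$

Since $Z+\rho J\in\mathcal A_0$, the bound (3.6) applies again.

## 5. Conclusions

Among methods built from spectral and entrywise maps, adding nonnegativity changes the cost of singular value thresholding from one SVD to order $\min\{n,\xi\sqrt n/\varepsilon\}$ rounds for accuracy $\varepsilon$. This gives a quantitative form of the remark that motivates the extra splitting in [13]. In the same model, and in the parameter range of Theorem 4.1, the ergodic bound of APGM on RPCA can be improved by at most a constant factor.

We have not optimized the constants. The results concern worst-case data, and they do not cover methods that break the symmetry of the input.
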